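# The Price of Locality in Linear Cluster-Based Personalized Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the linear local-cluster algorithms of [Lee and Borodin 09] can rank individual pages. We assume that each user's correct scores are a nonnegative combination of $k$ nonnegative vectors, and that the user affects the ranking only through preferences for clusters. Suppose there are $m\ge 6k$ clusters and each page lies in at most $s\le k$ of them. We determine, up to absolute constants, the fraction of the squared norm of the correct scores that the best such algorithm recovers in the worst case. It is $\Theta(\sqrt{s/k})$ when $m=O(k)$. For partitions it remains $\Theta(1/\sqrt k)$ with polynomially many clusters. When $s$ is fixed and $m$ is superpolynomial but subexponential in $k$, we also find the exact leading constant.

## 1. Introduction

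Two users who type the same query may want different pages. Topic-Sensitive PageRank (TSPR) [Haveliwala 03] serves them by storing, for every page, a score for every topic. Lee and Borodin [Lee and Borodin 09] proposed *local-cluster algorithms*, in which a page is scored only through the clusters that contain it. They showed that the linear algorithms of this kind are monotone and local. Their PSP algorithm runs the spectral method of [Achlioptas et al. 01] on clusters in place of pages.

Their correctness theorem (Theorem 8.1) concerns a web with $k$ latent concepts and $O(k)$ clusters. It compares PSP with a target built from the authority of whole clusters, whereas the target in [Achlioptas et al. 01] is the authority of each page. We ask how closely a linear local-cluster algorithm can approach the page-level target if it may choose the clustering, the weights of the pages, and each user's preferences in the best possible way.

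We measure accuracy by *fidelity*, which is one minus the squared relative error. The targets are nonnegative combinations of $k$ nonnegative score vectors. The clustering and the page weights may not depend on the user. For $m$ clusters, with each page in at most $s$ of them, and $1\le s\le k\le m$, put
$$L=s\ln\frac{em}{s},\qquad \lambda=\min\Big\{1,\frac Lk\Big\},\qquad w=\ln\frac e\lambda,\qquad \Phi=\sqrt{\frac\lambda w}. \tag{1.1}$$
We prove three things in this setting.

- There is a web with $O(mk^4)$ pages on which every linear local-cluster algorithm gives some user fidelity at most $18\Phi$. On a larger web, the product of precision and recall is at most $54\Phi$ for some user, at every score threshold.
- If $m\ge 6k$, every web has a single clustering and choice of weights that give all users fidelity $\Omega(\Phi)$. For $s=1$ the ranking has the product form used by PSP. This is an existence theorem, with no claim about running time.
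- If $s$ is fixed, $\ln m/\ln k\to\infty$ and $\ln m=o(k)$, the optimal worst-case fidelity is $(\sqrt8+o(1))\Phi$.

## 2. Motivation

The restriction on page weights holds in two situations considered in [Lee and Borodin 09].

- *Ambiguous queries.* Fix a query. The weights may depend on it arbitrarily, but users who issue it with different topics in mind are distinguished only by their cluster preferences.
- *A static generic rank.* PSP multiplies a generic page rank by a sum of cluster values. Suppose the generic rank is independent of the query, as is the PageRank used in the experiments with PSP. Then both the query and the user act only through one real number per cluster.

Small overlap is also the case of practical interest. In the directory used for those experiments, only 5.4% of the pages belong to more than one of the 549 clusters.

## 3. Preliminaries

Let $A$ be a nonzero, nonnegative $N\times k$ matrix with rows $a_x$ and columns $A_c$. The entry $a_{xc}$ is the authority of page $x$ on concept $c$. A user has a topic $v\in\mathbb R^k$ with $v\ge0$, and the correct scores for that user are $f=Av$. TSPR also has this form, with the topic-specific PageRank vectors as columns.

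We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The vector $f_X$ is $f$ with its entries outside $X$ set to zero.

A linear local-cluster algorithm gives page $x$ the score $\sum_{C_j\ni x}P(C_j,q)\,\mu(C_j,x,q)$. This equals $(BP)_x$, where $B_{xj}=\mu(C_j,x,q)$ if $x\in C_j$ and $B_{xj}=0$ otherwise. Positive scaling does not change a ranking, so we drop the requirement that values be at most 1.

**Definition 3.1.** An *$(m,s)$-scheme* is a nonnegative matrix $B$ with at most $m$ columns and at most $s$ nonzero entries in each row. Its *outputs* are the vectors $BP$ with $P\ge0$. In a *signed* scheme, $B$ and $P$ may have entries of either sign.

An $(m,1)$-scheme is a generic rank multiplied by the indicator matrix of a partition, which is the form of PSP.

**Definition 3.2.** The *fidelity* of $B$ at $f\neq0$ is
$$\operatorname{fid}(B,f)=1-\min_g\frac{\|g-f\|^2}{\|f\|^2},$$
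where $g$ ranges over the outputs of $B$. With $B$ ranging over $(m,s)$-schemes, we set
$$\phi(k,m,s)=\inf_A\ \sup_B\ \inf_{v\ge0,\ Av\ne0}\operatorname{fid}(B,Av).$$

Equivalently, fidelity is the largest squared cosine between $f$ and an output.

**Theorem 3.3.** *If $1\le s\le k$ and $m\ge6k$, then $10^{-8}\,\Phi\le\phi(k,m,s)\le18\,\Phi$.*

This follows from Theorems 5.5 and 6.1. We have not tried to optimize these two constants. From (1.1), $\Phi=\Theta(\sqrt{s/k})$ when $m=O(k)$, and $\Phi=\Theta(1/\sqrt k)$ when $s=1$ and $m=k^{O(1)}$.

## 4. Previous Work

### 4.1. Clustering and Sparse Representation

For $s=1$ and error measured in the Frobenius norm, choosing a scheme is orthogonal nonnegative matrix factorization. In [Pompili et al. 14] this problem is shown to be equivalent to a weighted spherical clustering problem. In [Charikar and Hu 21] approximation algorithms are given, with guarantees relative to the best factorization of the given matrix. We ask how good the best scheme is, and we require a relative guarantee for every user. In [Jain et al. 22] the worst-case loss of covariance under a partition is determined, as an additive Frobenius error.

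The closest results we know concern sparse representation in a dictionary of $m$ vectors [Akçakaya and Tarokh 08, Jeong and Kim 09, Mulayoff and Michaeli 19]. There the signals range over the whole sphere. Counting the $\binom ms$ available subspaces shows that only an $O(L/k)$ fraction of a typical signal can be recovered. Our negative result starts from the same count. Nonnegativity changes the answer to roughly the square root of that fraction, and a matching construction must handle all combinations $Av$ at once. We know of no earlier determination of $\phi$, even for $s=1$.

### 4.2. Tools

We use symmetric matrix scaling [Marshall and Olkin 68], Maurey's sampling method [Pisier 81], the Shapley–Folkman argument [Starr 69], and rejection sampling from a shared list, as in [Harsha et al. 10]. These are proved where they are needed. We quote four results.

**Lemma 4.1.** [Kearns and Saul 98; Berend and Kontorovich 13, Theorem 4] *If $\xi$ is Bernoulli with mean $0<p\le1/2$, then $\mathbb E e^{u(\xi-p)}\le\exp\big(u^2/(4\ln(1/p))\big)$ for all real $u$.*

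The published coefficient of $u^2$ is $(1-2p)/(4\ln\frac{1-p}p)$. It is at most ours because $-\ln(1-p)\le2p\ln(1/p)$.

**Lemma 4.2.** [Warren 68, Pollack and Roy 93] *A list of $M$ real polynomials of degree at most $d$ in $n$ variables takes at most $(8edM)^n$ sign vectors in $\{-,0,+\}^M$.*

**Lemma 4.3.** [Batson et al. 12, Theorem 3.1] *Let $u_x\in\mathbb R^d$ and $\Sigma=\sum u_xu_x^T$. There are weights $\omega_x\ge0$, at most $4d$ of them nonzero, with $\Sigma\preceq\sum\omega_xu_xu_x^T\preceq9\Sigma$.*

**Lemma 4.4.** [Marcus et al. 15, Corollary 1.5] *If $\sum u_xu_x^T\preceq I$ and $\|u_x\|^2\le\tau$ for all $x$, the indices can be split into two parts, on each of which $\sum u_xu_x^T\preceq(2^{-1/2}+\sqrt\tau)^2I$.*

The last two are published for vectors with $\sum u_xu_x^T=I$. Our versions follow by changing coordinates on the range of $\Sigma$ and by adding short vectors, respectively.

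## 5. Our Local-Cluster Schemes

### 5.1. The Generic Rank

Multiplying the columns of $A$ by positive numbers does not change the set of targets. Call $A$ *balanced* if $R=A\mathbf 1$ satisfies $A^TR=\mathbf 1$. In that case
$$\|R\|^2=k,\qquad\langle R,Av\rangle=\|v\|_1\quad\text{for }v\ge0. \tag{5.1}$$

**Lemma 5.1.** *A nonnegative matrix with no zero column can be balanced by rescaling its columns.*

*Proof.* Consider $\frac12\|Ay\|^2-\sum_c\ln y_c$ for $y>0$. Since $\|Ay\|^2\ge\sum_cy_c^2\|A_c\|^2$, this function attains its minimum. At the minimum, $y_c(A^TAy)_c=1$ for all $c$. Multiply column $c$ by $y_c$. □

A zero column can be replaced by a copy of a nonzero one without changing the targets. We may therefore assume that $A$ is balanced. Pages with $R_x=0$ always receive a zero row.

### 5.2. Sampling the Concepts of a Page

Each page $x$ independently draws $t$ concepts, with replacement, with probabilities $a_{xc}/R_x$. Let $n_x$ be its vector of counts, and let the *$t$-sample* $\widetilde A$ have rows $R_xn_x/t$. Then $\mathbb E\widetilde A=A$ and $\widetilde A\mathbf 1=R$. Bounding each variance by a second moment gives
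$$\mathbb E\|\widetilde Av-Av\|^2\le\frac1t\sum_x\sum_cR_xa_{xc}v_c^2=\frac{\|v\|^2}t. \tag{5.2}$$
The sample serves a user well when $\|v\|_1$ is small compared with $\|Av\|$. By (5.1), the generic rank $R$ serves a user well when this ratio is large. In a suitable mixture the two effects cancel.

**Lemma 5.2.** *Let $A$ be balanced. Let $\widetilde A$ be any random matrix with mean $A$ such that $\mathbb E\|\widetilde Av-Av\|^2\le\|v\|_1^2/t+\delta\|Av\|^2$ for all $v\ge0$. Put $\rho=\sqrt{t/k}$ and*
$$\widehat A=\frac{\rho\widetilde A+R\mathbf 1^T/k}{1+\rho}.$$
*Then for all $v\ge0$,*
$$\mathbb E\|\widehat Av-Av\|^2\le\frac{1+\rho^2\delta}{(1+\rho)^2}\,\|Av\|^2.$$

*Proof.* Let $f=Av$ and $\ell=\|v\|_1$. We have
$$(1+\rho)(\widehat Av-f)=\rho(\widetilde Av-f)+(\ell R/k-f).$$
The first term has mean zero and expected squared norm at most $\ell^2/k+\rho^2\delta\|f\|^2$. By (5.1), the second has squared norm $\|f\|^2-\ell^2/k$. □

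### 5.3. One Clustering for All Users

**Lemma 5.3.** *Let $D=k(k+1)/2$. Let $\widehat A=BT$ be random with finitely many outcomes, where $B$ is an $(m_0,s)$-scheme and $T\ge0$. There are a $((D+1)m_0+D,\,s)$-scheme $B^*$ and a matrix $T^*\ge0$ such that*
$$\|B^*T^*v-Av\|^2\le\mathbb E\|\widehat Av-Av\|^2\quad\text{for all }v.$$
*If $T$ is not random, $m_0+D$ clusters suffice.*

*Proof.* The squared error is $v^TQv$, where $Q=\sum_xQ_x$ and $Q_x=(\hat a_x-a_x)(\hat a_x-a_x)^T$. Symmetric $k\times k$ matrices form a space of dimension $D$. By Carathéodory's theorem, $\mathbb EQ$ is a convex combination of $D+1$ outcomes $Q^{(i)}$. Hence the polytope
$$y_{xi}\ge0,\qquad\sum_iy_{xi}=1\ \text{ for all }x,\qquad\sum_{x,i}y_{xi}Q_x^{(i)}=\mathbb EQ$$
is nonempty. A vertex has at most $N+D$ nonzero coordinates, so all but at most $D$ pages have $y_{xi}=1$ for some $i$.

Stack the distinct matrices $T^{(i)}$, and give each such page its row from $B^{(i)}$. Give every other page a singleton cluster with weight 1, whose row in $T^*$ is $a_x$. These pages have no error. Since each $Q_x^{(i)}\succeq0$, the resulting error matrix is at most $\mathbb EQ$. □

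**Theorem 5.4.** *If $1\le s\le k$ and $m\ge k(k+3)/2$, then $\phi(k,m,s)\ge1-(1+\sqrt{s/k})^{-2}$.*

*Proof.* The $s$-sample $\widetilde A$ is a $(k,s)$-scheme. Moreover, $\widehat A=\widetilde AT$ for the fixed matrix $T=(\rho I+\mathbf 1\mathbf 1^T/k)/(1+\rho)$. Apply Lemma 5.2 with $\delta=0$, and then Lemma 5.3. □

This argument needs quadratically many clusters and gains nothing from having more. The next theorem removes both defects.

**Theorem 5.5.** *If $1\le s\le k$ and $m\ge6k$, then $\phi(k,m,s)\ge10^{-8}\Phi$.*

We defer its proof to the appendix (Section 9).

## 6. The Limits of Linear Local-Cluster Algorithms

### 6.1. A Web with No Good Clustering

**Theorem 6.1.** *Let $1\le s\le k\le m$. There is a 0/1 matrix $A$ with $k$ columns and $O(mk^4)$ rows such that, for every signed $(m,s)$-scheme $B$, some nonzero column has $\operatorname{fid}(B,A_c)\le18\Phi$.*

We first prove a more precise statement, which is also used in Section 7.

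**Lemma 6.2.** *Suppose in addition that $L\le k$, and let $0<p\le1/2$ and $0<\gamma<1$. Then Theorem 6.1 holds with $18\Phi$ replaced by*
$$\psi=p+\frac{3+\Gamma}{pk},\qquad\text{where}\quad\Gamma=\frac{L+\frac s2\ln\frac1{1-\gamma}}{\gamma\ln(1/p)}.$$

*Proof.* We may assume $\psi<1$. For $T\in\mathbb R^{m\times k}$ and a set $J$ of at most $s$ row indices, let $V_J$ be the span of those rows of $T$. There are at most $e^L$ such sets. Writing $\Pi_V$ for the orthogonal projection onto $V$, define
$$H_T(a)=\max_J\|\Pi_{V_J}a\|^2.$$

*One matrix $T$.* Let $\xi\in\{0,1\}^k$ have independent entries of mean $p$. Put $\zeta=\xi-p\mathbf 1$ and $\kappa=\ln(1/p)$. The space $W_J=(V_J+\mathbb R\mathbf 1)\cap\mathbf 1^\perp$ has dimension at most $s$, and
$$\|\Pi_{V_J}\xi\|^2\le\langle\xi,\mathbf 1\rangle^2/k+\|\Pi_{W_J}\zeta\|^2.$$
The first term on the right has mean at most $p^2k+1$. If $G$ is an independent standard Gaussian vector in $W_J$, Lemma 4.1 gives
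$$\mathbb E e^{\gamma\kappa\|\Pi_{W_J}\zeta\|^2}=\mathbb Ee^{\sqrt{2\gamma\kappa}\,\langle G,\zeta\rangle}\le\mathbb Ee^{\gamma\|G\|^2/2}\le(1-\gamma)^{-s/2}.$$
Summing over $J$ and applying Jensen's inequality yields $\mathbb E\max_J\|\Pi_{W_J}\zeta\|^2\le\Gamma$. Thus $\mathbb EH_T(\xi)\le\psi pk-2$. It follows that
$$Y_T(\xi)=\lceil H_T(\xi)\rceil-\psi\|\xi\|^2$$
has mean at most $-1$. It also lies in $[-k,k]$.

*All matrices $T$.* If the rows $T_J$ are linearly independent, the squared distance from $a$ to $V_J$ is $\det\operatorname{Gram}(T_J,a)/\det\operatorname{Gram}(T_J)$. Dependent sets can be omitted from the maximum. Hence the function $Y_T$ on $\{0,1\}^k$ is determined by the signs of
$$\det\operatorname{Gram}(T_J)\quad\text{and}\quad\det\operatorname{Gram}(T_J,a)-i\det\operatorname{Gram}(T_J),$$
taken over all $J$, all $a\in\{0,1\}^k$ and all integers $0\le i\le k$. Since $L\le k$, these are $e^{O(k)}$ polynomials, of degree at most $2k$, in $mk$ variables. By Lemma 4.2 there are only $e^{O(mk^2)}$ functions $Y_T$.

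Let the rows of $A$ be $N$ independent copies of $\xi$. By Hoeffding's inequality, each $T$ satisfies $\Pr[\sum_xY_T(a_x)\ge0]\le e^{-N/(2k^2)}$. For a suitable $N=O(mk^4)$, a union bound gives a matrix $A$ with
$$\sum_xH_T(a_x)<\psi\sum_x\|a_x\|^2\quad\text{for every }T.$$

*All schemes.* Given $B$, let column $T_c$ of $T$ be an optimal preference vector for the target $A_c$. Each row of $BT$ lies in some $V_J$. Therefore
$$\sum_c\|BT_c-A_c\|^2\ge\sum_x\big(\|a_x\|^2-H_T(a_x)\big)>(1-\psi)\sum_c\|A_c\|^2.$$
Some $c$ has $\|BT_c-A_c\|^2>(1-\psi)\|A_c\|^2$. This column is nonzero, since a zero column has error zero. □

*Proof of Theorem 6.1.* If $L>k$, then $\Phi=1$ and there is nothing to prove. Otherwise $k\Phi^2=L/w$, which is at least 1 because $w=\ln(ek/L)\le\ln(em/s)\le L$.

Take $p=\Phi/2$ and $\gamma=1/2$. Since $p\le\sqrt\lambda/2$, we have $\ln(1/p)\ge w/2$. Since $s\le L$, this gives $\Gamma\le5.4L/w=5.4k\Phi^2$. Hence $\psi\le\Phi/2+2(3+5.4)\Phi<18\Phi$. □

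### 6.2. Comparison with Topic-Sensitive PageRank

The hard targets are TSPR vectors of a graph. Let each page $x$ contain the query term and link only to itself. For each nonzero column $c$, add a page that lacks the query term and links to all $x$ with $a_{xc}=1$. Let this page be the teleportation set of topic $c$.

With teleportation probability $\epsilon$, the score of a retrieved page $x$ for topic $c$ is $(1-\epsilon)a_{xc}/\|A_c\|_1$. Thus TSPR has fidelity 1 for every single-topic user, while every $(m,s)$-scheme has fidelity at most $18\Phi$ for one of them.

### 6.3. Precision and Recall

The obstruction also applies to the order of the pages. Call $x$ *relevant* to concept $c$ if $a_{xc}=1$. A *result set* of $B$ is a nonempty set of the form $\{x:(BP)_x>\beta\}$.

**Corollary 6.3.** *Let $1\le s\le k\le m$. There is a 0/1 matrix with $k$ columns and $O(e^{2L}k^4)$ rows with the following property. For every signed $(m,s)$-scheme there is a concept, having at least one relevant page, for which every result set satisfies*
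$$\text{precision}\times\text{recall}\le54\Phi.$$

*Proof.* Take the matrix of Theorem 6.1 for $m'=\lfloor e^{2L}\rfloor\ge k$ clusters and overlap 1. Its parameters satisfy $L'\le3L$. Hence $\lambda'\le3\lambda$ and $w\le w'+\ln3\le3w'$, so $\Phi'\le3\Phi$.

Given $B$, choose for each nonzero column $c$ a result set $U_c$ that maximizes the product. Consider the pages whose rows in $B$ are supported on a given set of $s$ columns. For such a page, $\{c:x\in U_c\}$ is determined by the position of its row relative to at most $k$ hyperplanes in $\mathbb R^s$. After raising the thresholds slightly, no row lies on a hyperplane. There are therefore at most $\sum_{i\le s}\binom ki\le e^L$ possibilities for each support, and at most $m'$ in all.

Cluster the pages by the set $\{c:x\in U_c\}$, with all weights 1. This $(m',1)$-scheme has the indicator of every $U_c$ as an output. The squared cosine between that indicator and $A_c$ equals precision times recall. For some $c$ it is at most $18\Phi'\le54\Phi$. □

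## 7. The Sharp Constant

**Theorem 7.1.** *Fix $s$, and let $k\to\infty$ with $\ln m/\ln k\to\infty$ and $\ln m=o(k)$. Then*
$$\phi(k,m,s)=(\sqrt8+o(1))\,\Phi=(1+o(1))\sqrt{\frac{8s\ln m}{k\ln(k/\ln m)}}.$$

*Proof.* In this range $L\sim s\ln m$ and $w\sim\ln(k/\ln m)\to\infty$. Also $k\Phi^2=L/w\to\infty$ and $\ln(1/\Phi)\sim w/2$.

*Upper bound.* Apply Lemma 6.2 with $p=\sqrt2\,\Phi$ and $\gamma=1-s/L$. Then $\Gamma\sim2L/w=2k\Phi^2$, so $\psi\sim\sqrt2\,\Phi+\sqrt2\,\Phi$.

*Lower bound.* Let $A$ be balanced and fix $0<\eta<1/3$. All estimates below are uniform in $A$. Set
$$b=\Big\lfloor\frac{(2-6\eta)\ln m}w\Big\rfloor,\quad b'=\lceil\eta b\rceil,\quad t=sb,\quad t'=sb',\quad\rho=\sqrt{t/k},\quad\alpha=\frac\rho{\eta t'}.$$
Then $b\to\infty$, $\rho\sim\sqrt{2-6\eta}\,\Phi$, $\ln(k/b')\sim w$ and $\alpha k\le1/(\eta^2\rho)$.

Call $a_{xc}$ *small* if $a_{xc}\le\alpha R_x$, and *large* otherwise. A *small draw* for page $x$ returns each $c$ whose entry is small with probability $a_{xc}/R_x$, and returns a blank with the remaining probability. Large draws are defined in the same way.

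A *word* consists of $b$ small draws and $b'$ large draws, all independent. Its *value* is $z=n/t+n'/t'$, where $n$ and $n'$ count the concepts returned by the two kinds of draw. Page $x$ takes $s$ independent words and sets $\tilde a_x=R_x(z_1+\dots+z_s)$.

Then $\mathbb E\widetilde A=A$. Large entries satisfy $R_xa_{xc}\le a_{xc}^2/\alpha$. So for $v\ge0$, the calculation in (5.2) gives
$$\mathbb E\|\widetilde Av-Av\|^2\le\frac{\|v\|^2}t+\frac1{\alpha t'}\sum_{x,c}a_{xc}^2v_c^2\le\frac{\|v\|_1^2}t+\frac\eta\rho\|Av\|^2.$$
By Lemma 5.2, the expected squared relative error of $\widehat A$ is at most
$$\frac{1+\eta\rho}{(1+\rho)^2}=1-(2-\eta+o(1))\rho. \tag{7.1}$$
Row $x$ of $\widehat A$ is a nonnegative multiple of $\sum_{i=1}^s(\rho z_i+\mathbf 1/(sk))$. Hence $\widehat A=BT$ for a scheme of overlap $s$, with one cluster for each word value in use.

We now reduce the number of values in use. Let $\nu_x$ be the law of a string of $b$ small draws for $x$. Let $\nu$ be the law of $b$ independent symbols, each blank with probability $1/(1+\alpha k)$ and equal to any given concept with probability $\alpha/(1+\alpha k)$. Then $\nu_x\le K\nu$ for every page, where $K=(1+\alpha k)^b$.

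Draw $s$ lists, shared by all pages, each containing $\lceil kK\rceil$ independent strings from $\nu$. Page $x$ scans list $i$ and accepts a string $\sigma$ with probability $\nu_x(\sigma)/(K\nu(\sigma))$. The first accepted string supplies the small draws of its $i$th word. If some list yields no string, the page gets a zero row in $\widehat A$.

Each trial succeeds with probability $1/K$, so a page fails with probability at most $se^{-k}$. Conditioned on success, its strings are independent with law $\nu_x$. The expected squared error depends only on the laws of the individual rows. Thus (7.1) increases by at most $se^{-k}=o(\rho)$.

At most $m_0=s\lceil kK\rceil\binom{k+b'}{b'}$ values are now in use. Lemma 5.3 gives a single scheme for all users. The logarithm of its number of clusters is at most
$$O(\ln k)+b\ln\Big(1+\frac1{\eta^2\rho}\Big)+b'\ln\frac{e(k+b')}{b'}=\Big(\frac12+\eta+o(1)\Big)bw.$$
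This equals $((1+2\eta)(1-3\eta)+o(1))\ln m$, which is eventually less than $\ln m$. Hence $\liminf\phi/\Phi\ge(2-\eta)\sqrt{2-6\eta}$. Let $\eta\to0$. □

## 8. Conclusion

For nonnegative topics and at least $6k$ clusters, we have determined the worst-case page-level fidelity of linear local-cluster algorithms up to constants. With $O(k)$ clusters, a constant worst-case fidelity requires overlap $\Omega(k)$, which is the order of the number of scores per page in TSPR. With bounded overlap it requires exponentially many clusters. The cluster-level guarantee of [Lee and Borodin 09] therefore cannot be extended to pages without further assumptions on the web or on the generic rank.

We leave open the tight order for $m<6k$, an efficient construction for Theorem 5.5, and the case of nonlinear local-cluster algorithms.

## 9. Appendix: Proof of Theorem 5.5

Put $r=\lceil s/2\rceil$ and $h=\lceil k/r\rceil$. For an integer $b\ge1$, to be chosen at the end, put
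$$t=rb,\qquad\Lambda=\binom{h+b-1}{b-1}.$$

**Claim 9.1.** *Let $M$ have $j\le k$ columns. Suppose each row is a nonnegative multiple of a nonnegative integer vector with sum at most $t$. Then $M=BT$ for a $(\Lambda j,s)$-scheme $B$ and some $T\ge0$.*

*Proof.* Divide the columns into at most $r$ blocks of size at most $h$. Let the rows of $T$ be the nonzero nonnegative integer vectors that have sum at most $b$ and are supported in one block. Each is a coordinate vector plus a vector of sum at most $b-1$ in the same block, so there are at most $j\Lambda$ of them.

An integer vector with block sums $t_i$ and total at most $t$ is a sum of
$$\sum_i\lceil t_i/b\rceil\le\frac{t+r(b-1)}b<2r$$
such rows. Finally, $2r-1\le s$. □

For $f\ge0$, let $\operatorname{cap}(f)$ be the maximum of $\langle g,f\rangle$ over the outputs $g$ of a scheme with $\|g\|\le1$. The fidelity is $\operatorname{cap}(f)^2/\|f\|^2$. Since outputs are nonnegative, increasing an entry of $f$ cannot decrease $\operatorname{cap}(f)$.

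Schemes on disjoint sets of pages can be combined. Their numbers of clusters add, the overlap does not grow, and each output, extended by zeros, remains an output.

**Claim 9.2.** *Let $1\le j\le k$ and $\theta_j=(t/j)^{1/4}$. Every nonnegative matrix $A$ with $j$ columns has a $(6\Lambda j,s)$-scheme such that*
$$\operatorname{cap}(Av)\ge\min\Big\{\frac12,\frac{\theta_j}{3000}\Big\}\|Av\|\quad\text{for all }v\ge0.$$

*Proof.* We use induction on $j$, with $t$ fixed. The case $A=0$ is trivial.

**Few columns.** Suppose $j\le t/2$. We prove the bound $1/2$, so we may delete zero columns and balance $A$. Put
$$M_{xc}=\frac{R_x}j\Big\lceil\frac{ja_{xc}}{R_x}\Big\rceil.$$
In each row the ceilings sum to at most $2j\le t$, so Claim 9.1 applies. For $f=Av$ we have $f\le Mv\le f+\|v\|_1R/j$ entrywise. By (5.1), $\|R\|=\sqrt j$ and $\|v\|_1\le\sqrt j\,\|f\|$. Thus $\|Mv\|\le2\|f\|$ and $\langle Mv,f\rangle\ge\|f\|^2$, as required.

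**The construction.** Now suppose $j>t/2$, so that $\theta=\theta_j<2^{1/4}$. Let the columns of $U$ be an orthonormal basis of the column space of $A$. Let $u_x$ be the rows of $U$, and put $\Pi=UU^T$ and $\tau=2^{-15}\theta^2$.

Let $X_0=\{x:\|u_x\|^2>\tau\}$. By Lemma 4.4, the other pages split into sets $X_1$ and $X_2$ such that every $f$ in the column space satisfies
$$\|f_{X_i}\|^2\le0.55\,\|f\|^2\qquad(i=1,2). \tag{9.1}$$

*On $X_0$.* Apply Lemma 4.3 to the vectors $u_x$ with $x\in X_0$. Make a singleton cluster for each page in the set $S$ of pages with nonzero weight. Then $|S|\le4j$. Since $\omega_xu_xu_x^T\preceq9I$, we have $\omega_x\le9/\tau$. So every target $f$ satisfies
$$\operatorname{cap}(f)^2\ge\|f_S\|^2\ge\frac\tau9\sum_{x\in S}\omega_xf_x^2\ge\frac\tau9\|f_{X_0}\|^2. \tag{9.2}$$

*On $X_1$.* Let $A'$ be $A$ with its rows outside $X_1$ set to zero. Rescale the columns of $A$ so that the nonzero columns of $A'$ form a balanced matrix. Put $R=A'\mathbf 1$, so that $\|R\|^2\le j$.

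Let $\widetilde A$ be a $t$-sample of $A'$ and let $\Delta=\widetilde A-A'$. The rows of $\Delta$ are independent and have mean zero. By (5.2),
$$\mathbb E\|\Delta_c\|^2\le\frac1t,\qquad\mathbb E\|\Pi\Delta_c\|^2=\sum_{x\in X_1}\|u_x\|^2\,\mathbb E\Delta_{xc}^2\le\frac\tau t.$$
Put $\varepsilon_c=\|\Delta_c\|^2+\|\Pi\Delta_c\|^2/\tau$, and fix an outcome with $\sum_c\varepsilon_c\le2j/t$. Call $c$ *good* if $\varepsilon_c\le512/t$, and *bad* otherwise. The number $j'$ of bad columns is at most $j/256$. On $X_1$ use the scheme that Claim 9.1 gives for $\widetilde A$.

*On $X_2$.* If $j'>0$, apply the induction hypothesis to the bad columns of $A$, restricted to $X_2$.

The total number of clusters is at most $4j+\Lambda j+6\Lambda j/256\le6\Lambda j$.

**The analysis.** Every target is a sum of two nonnegative vectors, one generated by good columns and one by bad columns. One of the two has at least half the norm of the target. Since $\operatorname{cap}$ is monotone, it suffices to prove $\operatorname{cap}(f)\ge\theta/1500$ when $f=Av$ has norm 1 and $v$ is supported on columns of one kind.

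If $\|f_{X_0}\|^2\ge1/5$, then (9.2) gives $\operatorname{cap}(f)\ge\sqrt{\tau/45}\ge\theta/1500$. Otherwise (9.1) shows that $\|f_{X_1}\|^2$ and $\|f_{X_2}\|^2$ are both at least $1/4$, and we distinguish two cases.

Suppose $v$ is supported on bad columns. Since $\theta_{j'}\ge4\theta$, the scheme on $X_2$ gives
$$\operatorname{cap}(f)\ge\frac12\min\Big\{\frac12,\frac{4\theta}{3000}\Big\}=\frac\theta{1500}.$$

Suppose $v$ is supported on good columns. Let $\ell=\langle R,f\rangle$. This is the sum of $v_c$ over the nonzero columns of $A'$, and $\Delta_c=0$ for all other columns. Both $R=\widetilde A\mathbf 1$ and $g=\widetilde Av=f_{X_1}+\Delta v$ are outputs.

If $\ell\ge\theta\sqrt j$, the output $R$ gives $\operatorname{cap}(f)\ge\theta$. Otherwise $\ell/\sqrt t<1/\theta$, and the triangle inequality gives
$$\|\Delta v\|\le\frac{\sqrt{512}}\theta<\frac{23}\theta,\qquad\|\Pi\Delta v\|\le\frac{\sqrt{512\tau}}\theta=\frac18.$$
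Since $\Pi f=f$, we obtain
$$\langle g,f\rangle=\|f_{X_1}\|^2+\langle\Pi\Delta v,f\rangle\ge\frac18,\qquad\|g\|\le1+\frac{23}\theta\le\frac{25}\theta.$$
Hence $\operatorname{cap}(f)\ge\theta/200$. □

Now let $b$ be the largest integer in $[1,h]$ with $6\Lambda k\le m$. It exists because $\Lambda=1$ when $b=1$.

**Claim 9.3.** *For this choice of $b$, we have $\sqrt{t/k}\ge\Phi/9$.*

*Proof.* We may assume $t<k$, so that $b<h$. By the maximality of $b$ and the bound $h\le2k/r$,
$$m<6k\binom{h+b}b\le6k\Big(\frac{2eh}b\Big)^b\le6k\Big(\frac{4ek}t\Big)^b.$$
Also $k/s\le bk/t\le(2k/t)^b$. Therefore
$$\frac{em}s\le\Big(\frac{48e^2k^2}{t^2}\Big)^b\le\Big(\frac{ek}t\Big)^{6b}.$$
Since $s\le2r$, this gives $L\le12t\ln(ek/t)$. Put $z=\lambda k/t$. Then
$$z\le12(w+\ln z)\le12w+z/2+27.$$
As $w\ge1$, it follows that $z\le78w$, that is, $\Phi^2\le78\,t/k$. □

Claim 9.2 with $j=k$ gives an $(m,s)$-scheme whose fidelity at every target is at least $\min\{1/4,\ \sqrt{t/k}/3000^2\}$. By Claim 9.3 this is at least $10^{-8}\Phi$, which proves Theorem 5.5.
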